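\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\mathbf{e}}

\title{FedAvg Learns Deep Representations:\\ Local Updates Descend the Loss After Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained by Federated Averaging (FedAvg) on heterogeneous clients fine-tune well. Collins, Hassani, Mokhtari and Shakkottai explained this for linear models by proving that local updates recover the representation that the clients share. Their experiments suggest the same for deep networks. We prove it for a class of nonlinear networks of any depth. First, for any smooth architecture and arbitrarily heterogeneous data, we show that FedAvg with many local updates, a fast head and a small server perturbation reaches an approximate second-order stationary point of the loss measured \emph{after} each client fine-tunes its head. Second, for regularized depth-$L$ bilinear networks with an exit at every layer, we show that such a point recovers all $L$ layers of a shared ground-truth network, provided each layer is read by a diverse group of clients. The input distribution is arbitrary, each example carries one scalar label, all layers are trained together, and nobody knows which client reads which layer. The recovered features have degree up to $2^L$, while the cost is only singly exponential in $L$. On an explicit family in dimension $d$, FedAvg with fine-tuning succeeds at cost $d^{O(\log d)}$, whereas after distributed SGD on any architecture, fine-tuning needs exponential width or exponential statistical query complexity.
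\end{abstract}

\section{Introduction}

In Federated Learning, many clients train a model together without pooling their data. The standard method is Federated Averaging (FedAvg) \cite{mcmahan}. Each client takes several stochastic gradient steps from the current model, and the server averages the results. When the clients have different tasks, these local updates pull the model away from the minimizers of the average loss, and optimization theory usually treats this drift as an error \cite{scaffold}. Yet the model that FedAvg returns is an excellent starting point for fine-tuning \cite{jiang}.

Collins, Hassani, Mokhtari and Shakkottai \cite{chms} proposed that the drift is useful because it learns the features that the tasks have in common. They proved this for multi-task linear regression with isotropic inputs. There FedAvg recovers the subspace containing the clients' regressors, and distributed gradient descent does not. The phenomenon they set out to explain, and which they observed on convolutional networks, concerns features that are nonlinear and are built from one another layer by layer. This leaves the following question.

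\begin{quote}
\centering
\emph{What do local updates optimize in a deep network, and does optimizing it recover a deep representation?}
\end{quote}

We answer both parts in the regime of many local updates. Our contributions are as follows.

\begin{itemize}[leftmargin=25pt]
\item \textbf{The objective of FedAvg.} For any smooth architecture, FedAvg with a fast head and a small server perturbation finds approximate second-order stationary points of the post-fine-tuning loss (Theorem~\ref{thm:general}). No similarity between clients is assumed. If the representation ends in a wide linear layer, that layer is nearly globally optimal given the layers below it (Proposition~\ref{prop:top}).
\item \textbf{Deep representation learning.} When the clients' tasks read the layers of an unknown depth-$L$ quadratic network, FedAvg recovers every layer of it, under any input distribution, at a cost singly exponential in $L$ (Theorem~\ref{thm:deep}). This is our main result. It rests on a landscape theorem for jointly trained layers (Theorem~\ref{thm:landscape}). To our knowledge, it is the first guarantee that FedAvg recovers a shared representation with more than one nonlinear layer.
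\item \textbf{Fine-tuning and the need for local updates.} A new client then needs a number of samples that is polynomial in $L$ and has no explicit dependence on the dimension or the width (Corollary~\ref{cor:ft}). With a single local update, the trained model can be independent of the ground truth whatever the architecture, and fine-tuning it is exponentially hard (Proposition~\ref{prop:dsgd}).
\end{itemize}

\subsection{Related work}

Apart from \cite{chms}, recovery of a \emph{linear} representation is known for Reptile with a one-dimensional subspace \cite{saunshi} and for overparameterized first-order ANIL \cite{yuksel}. For two-layer ReLU networks, \cite{relu} shows that a gradient method with one head per task finds a shared projection of Gaussian inputs. Feature learning by FedAvg has been analyzed for two-layer convolutional networks on signal-plus-noise data \cite{huang,bao}. In each of these works, the features to be found are linear functions of the input.

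The view that FedAvg optimizes for later adaptation goes back to \cite{nichol,jiang}. An exact surrogate objective is known for quadratic losses \cite{ck}, but in general the FedAvg update is not a gradient field \cite{cr}. Methods that keep or rebuild a private head on each client \cite{fedrep,recon} target the post-fine-tuning loss by design. Theorem~\ref{thm:general} identifies a regime in which FedAvg, with its single averaged head, does so too.

The closest results on depth concern centralized training. Daniely \cite{daniely} proves that layerwise training of a residual network learns hierarchies of Boolean labels, and we borrow from him the idea that easier tasks can expose the inner layers of a hard one. His bound is polynomial in the depth, which ours is not. However, he trains one layer at a time, ties each label to a fixed output direction, and needs every example to carry all of its labels. He leaves supervision with one label per example open. Here the features are real-valued and latent, an example reveals one unknown linear combination of them, and all layers move at once. Allen-Zhu and Li \cite{bfc} analyze joint training of deep quadratic networks, for depth $o(\log\log d)$, under assumptions on the input distribution and on the decay of the contributions of higher layers. Appendix~\ref{app:rw} credits the techniques we use.

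\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\be_a$ for a standard basis vector, and $u^{\otimes2}$ for the vector of all products $u_au_b$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and higher derivatives; $\|\cdot\|_F$ is the Frobenius norm. The symbol $C_0$ denotes a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants only.

\section{Problem Formulation}

There are $M$ clients. Client $i$ samples pairs $(x,y)$ from a distribution $\mathcal D_i$, and $\E_i$ denotes expectation under $\mathcal D_i$. A model has representation parameters $\theta\in\R^p$ and head parameters $\omega$. Its loss on one sample, including any regularizers, is $f(\theta,\omega;x,y)$, and $f_i=\E_i f$.

\textbf{FedAvg.} In round $t$ the server draws a list $\mathcal I_t$ of $m\ge1$ clients, independently and uniformly. Each starts from $(\theta_{t,i,0},\omega_{t,i,0})=(\theta_t,\omega_t)$. For $s=0,\dots,\tau-1$ it draws one fresh sample $(x,y)$ and sets
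\begin{equation}\label{eq:local}
\begin{aligned}
\theta_{t,i,s+1}&=\theta_{t,i,s}-\alpha\nabla_\theta f(\theta_{t,i,s},\omega_{t,i,s};x,y),\\
\omega_{t,i,s+1}&=\omega_{t,i,s}-\beta\nabla_\omega f(\theta_{t,i,s},\omega_{t,i,s};x,y).
\end{aligned}
\end{equation}
The server averages the whole model:
\begin{equation}\label{eq:server}
\theta_{t+1}=\frac1m\sum_{i\in\mathcal I_t}\theta_{t,i,\tau}+\sigma\xi_t,\qquad
\omega_{t+1}=\frac1m\sum_{i\in\mathcal I_t}\omega_{t,i,\tau}.
\end{equation}
Here $\xi_t$ is an independent uniform vector in $\{\pm1\}^p$, and the small perturbation $\sigma\xi_t$ serves to leave saddle points. Clients keep no state, and all hyperparameters are constant in time. The output is the model of a round drawn uniformly from $\{0,\dots,T-1\}$. The case $\tau=1$ is distributed SGD (D-SGD).

We take $\alpha\ll\beta$. This is the same as using one step size after rescaling $\theta$. The same separation is present in \cite{chms}, where the representation is initialized at scale $\alpha^{-1/2}$: in normalized variables their head has step size $1$ and their representation has step size $\alpha^2$.

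\textbf{Fine-tuning.} A client fine-tunes by fitting its own head on the learned representation. The \emph{post-fine-tuning loss} is
\begin{equation}\label{eq:G}
G(\theta)=\frac1M\sum_{i=1}^M\min_\omega f_i(\theta,\omega).
\end{equation}
The nominal objective of FedAvg has the minimum outside the sum. That objective depends only on the pooled distribution $\frac1M\sum_i\mathcal D_i$, whereas $G$ rewards features that are useful to individual clients.

\textbf{Representation learning.} We say that learned features $z(x)$ recover ground-truth features $g(x)$ if $\E\|Uz(x)-g(x)\|^2$ is small for some matrix $U$ of moderate norm. The norm bound matters, because it is what makes a new head cheap to fit.

\section{Main Results}

\subsection{General architectures}

\begin{assumption}[Regularity]\label{as:reg}
For given $\Delta$ and $\Lambda\ge1$, there are compact convex sets $\Theta$ and $\Omega\ni\omega_0$, with $\operatorname{diam}\Omega\le\Lambda$, such that the following hold for every sample.
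\begin{enumerate}[(i)]
\item On a neighborhood of $\Theta\times\Omega$, the loss $f$ is $C^3$ and its first three derivatives have norm at most $\Lambda$.
\item For $\theta\in\Theta$, the loss is $\Lambda^{-1}$-strongly convex in $\omega$, and each $f_i(\theta,\cdot)$ has its minimizer in $\Omega$. Moreover, $\omega-\beta\nabla_\omega f\in\Omega$ whenever $\omega\in\Omega$ and $0<\beta\le1/\Lambda$.
\item We have $G\ge0$, and $\Theta$ contains every point within distance $1$ of $\{G\le\Delta\}$.
\end{enumerate}
\end{assumption}

This holds with a finite $\Lambda$ for any network with smooth activations, bounded data, a linear head, squared or cross-entropy loss, and weight decay. One takes $\Theta$ and $\Omega$ to be large balls.

\begin{theorem}[FedAvg descends the post-fine-tuning loss]\label{thm:general}
Let $\gamma,\delta\in(0,1)$. Suppose Assumption~\ref{as:reg} holds with $\Delta\ge40(G(\theta_0)+1)/\delta$, and let $N\ge C_0\Lambda^7p\Delta/\gamma$. There are $\tau_0,T\le N^{O(1)}$ such that, for every $\tau\ge\tau_0$ and $m\ge1$, and with $\alpha,\beta,\sigma$ depending only on $N$ and $\tau$, the output $\theta$ of FedAvg satisfies
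\begin{equation}\label{eq:sosp}
G(\theta)\le\Delta,\qquad\|\nabla G(\theta)\|\le\gamma,\qquad\nabla^2G(\theta)\succeq-\gamma I
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

Condition \eqref{eq:sosp} already has a global consequence for ordinary networks. Let $\psi_\vartheta$ be any smooth backbone with $\|\psi_\vartheta(x)\|\le1$, followed by a linear layer $V$ with $D$ rows and a head $W$. Let $\theta=(V,\vartheta)$ and
\[
f=\ell\big(WV\psi_\vartheta(x),y\big)+\tfrac\lambda2\big(\|W\|_F^2+\|V\|_F^2+\|\vartheta\|^2\big),
\]
where $\ell\ge0$ and $0\preceq\nabla^2\ell\preceq I$ in the first argument. Squared loss and cross-entropy both qualify.

\begin{proposition}[Optimality of the top layer]\label{prop:top}
In this setting, suppose Assumption~\ref{as:reg} and \eqref{eq:sosp} hold, with $\gamma\le\lambda/2$ and $D\ge4\Delta/(\lambda\gamma)$. Then every $V'$ satisfies
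\[
G(V,\vartheta)\le G(V',\vartheta)+\gamma\big(3\|V'\|_F^2+\sqrt{\Delta/\lambda}\big).
\]
\end{proposition}

With a fixed backbone, FedAvg therefore finds a nearly optimal representation, whatever the label noise, label skew or covariate shift. The harder question is whether it also learns the layers below.

\subsection{Deep representations}

Let $P_i$ be the input distribution of client $i$, and let $P=\frac1M\sum_iP_i$. Assume that $\|x\|\le1$ and $|y|\le1$ for all clients, with $x\in\R^d$. Let $B,\Gamma\ge1$.

\begin{assumption}[Deep shared representation]\label{as:deep}
There are features $g_0=0$ and
\[
g_l(x)=A_l\,\big(1,x,g_{l-1}(x)\big)^{\otimes2}\in\R^{k_l},\qquad l\in[L],
\]
with $\|A_l\|_F\le B$ and $\|g_l(x)\|\le1$ for $P$-almost every $x$.
\end{assumption}

\begin{assumption}[Client diversity]\label{as:div}
For each $l\in[L]$ there is a set $S_l\subseteq[M]$ with the following properties. Every client $i\in S_l$ has $P_i\ge P/\Gamma$ and labels $y=\ip{a_{i,l}}{g_l(x)}$, where $\|a_{i,l}\|\le1$. Moreover, $\frac1M\sum_{i\in S_l}a_{i,l}a_{i,l}^\top\succeq\mu^2I$, with $\mu>0$.
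\end{assumption}

The sets $S_l$ may overlap, and they are unknown to the server and to the clients. Clients outside these sets may have arbitrary labels. We make no other assumption on $P$.

\textbf{The network.} We train a bilinear network of depth $L$ and width $D$, with $\theta=(V_1,\dots,V_L)$:
\begin{equation}\label{eq:net}
z_0=0\in\R^D,\qquad h_l=V_l\,(1,x,z_{l-1})^{\otimes2}\in\R^D,\qquad z_l=\clip(h_l).
\end{equation}
Here $\clip(h)=\chi(\|h\|/R)\,h$ for a fixed smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(t)=1$ for $t\le1$ and $\chi(t)=1/t$ for $t\ge2$. Thus $\clip$ is the identity on the ball of radius $R$, and $\|z_l\|\le2R$.

Each layer has an exit $\omega_l=(b_l,w_l)\in(0,\infty)\times\R^D$. It predicts the label to have mean $\ip{w_l}{h_l}/b_l$ and standard deviation $1/b_l$. The head is $\omega=(\omega_1,\dots,\omega_L)$. Every client trains every exit on its own label, using the regularized Gaussian negative log-likelihood
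\begin{equation}\label{eq:loss}
f=\sum_{l=1}^L\Big[\tfrac12\big(b_ly-\ip{w_l}{h_l}\big)^2-\log b_l+\tfrac{\lambda_l}2\|\omega_l\|^2+\tfrac\rho2\|V_l\|_F^2+\pi_l(\|h_l\|^2)\Big].
\end{equation}
The penalty $\pi_l(t)=\lambda_l^{-1}\log(1+e^{t-R^2})$ discourages activations from leaving the ball of radius $R$. For $\epsilon,\delta\in(0,1)$ we set
\begin{equation}\label{eq:params}
\begin{gathered}
K=\Big(\frac{C_0LB\Gamma}{\mu\epsilon\delta}\Big)^3,\qquad\rho=K^{-6},\qquad\lambda_l=K^{-20(L+1-l)},\\
R^2=\log(1/\lambda_1),\qquad D=\lceil K^{C_0L}\rceil,\qquad\Delta=40LR^2/\delta.
\end{gathered}
\end{equation}
We subtract the constant $\frac12\sum_l(1+\log\lambda_l)$ from $f$, which makes $G\ge0$.

\begin{theorem}[FedAvg learns deep representations]\label{thm:deep}
Suppose Assumptions~\ref{as:deep} and~\ref{as:div} hold. Initialize with $\omega_l=(1,0)$ and any matrices satisfying $\|V_l\|_F\le1/3$. There are $\alpha,\beta,\sigma$ and
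\[
\tau,\;T\le d^{O(1)}K^{O(L)},
\]
depending only on $d$, $K$ and $L$, for which the following holds for every $m\ge1$. With probability at least $1-\delta$, the network output by FedAvg admits matrices $U_1,\dots,U_L$ with
\begin{equation}\label{eq:recover}
\E_P\|U_lz_l(x)-g_l(x)\|^2\le\epsilon\quad\text{and}\quad\|U_l\|_F^2\le9\Delta/\mu^2\qquad\text{for all }l\in[L].
\end{equation}
\end{theorem}

Theorem~\ref{thm:deep} follows from Theorem~\ref{thm:general} and the next statement, which does not refer to any algorithm.

\begin{theorem}[Landscape]\label{thm:landscape}
Under Assumptions~\ref{as:deep} and~\ref{as:div}, every $\theta$ with $G(\theta)\le\Delta$ and $\nabla^2G(\theta)\succeq-\rho I$ satisfies \eqref{eq:recover}.
\end{theorem}

Although the network is very wide, the norms of $z_L$ and $U_L$ are small. This makes fine-tuning cheap.

\begin{corollary}[Fine-tuning]\label{cor:ft}
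Suppose \eqref{eq:recover} holds. Let a new client have inputs from $P$ and labels $\ip a{g_L(x)}$, with $\|a\|\le1$. Then averaged one-pass SGD on a linear head over $z_L$, started from zero, has expected squared error at most $3\epsilon$ after $O\big(L^3\log^2K/(\delta\mu^2\epsilon)\big)$ samples.
\end{corollary}

Section~\ref{sec:sketch} explains the ideas, and Appendix~\ref{app:proof} contains the proofs. We first comment on the results.

\textbf{All circuits are covered.} Take a Boolean circuit of fan-in two with $k$ gates and depth $L$, and any common input distribution on $\{\pm1/\sqrt d\}^d$. Give one client the value of each gate, scaled to $\pm1/\sqrt k$, and let $g_l$ list the scaled gates of depth at most $l$. Each gate is a quadratic polynomial in its two $\pm1$ inputs, with a coefficient vector of norm one. So the assumptions hold with $B=\max(d,k)$, $\mu^2=1/k$ and $\Gamma=1$. The cost is $(dk/\epsilon\delta)^{O(L)}$, which is quasi-polynomial at logarithmic depth.

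\textbf{One local update is not enough.} Let $2^L\le d$, and let $x$ be uniform on $\{\pm1/\sqrt d\}^d$. Draw a uniformly random set $J\subseteq[d]$ of size $2^L$, and let $\mathcal N=\binom d{2^L}$. Compute the parity $\mathrm{par}_J(x)=\prod_{j\in J}\operatorname{sign}(x_j)$ by a complete binary tree with $k=2^L-1$ product gates. Give each gate two clients, one labeled by the scaled gate and one by its negative. The assumptions hold with $B=d$, $\mu^2=1/k$ and $\Gamma=1$.

\begin{proposition}[D-SGD lower bound]\label{prop:dsgd}
On this family, run D-SGD with any model, loss, initialization and hyperparameters that do not depend on $J$. Then its output is independent of $J$. For a new client with labels $\mathrm{par}_J$, the following hold.
\begin{enumerate}[(a)]
\item If the learned representation has width $D'$, its best linear head has expected squared error at least $1-D'/\mathcal N$.
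\item Any fine-tuning procedure that makes $n$ statistical queries of tolerance $\kappa$ attains squared error below $1/2$ with probability at most $(1+n/\kappa^2)/\mathcal N$.
\end{enumerate}
\end{proposition}

A statistical query asks for the mean of a $[-1,1]$-valued function of $(x,y)$, and may be answered with any error up to $\kappa$. So (b) covers fine-tuning of all layers with bounded, inexact gradients. For $d=2^{L+1}$ we have $\mathcal N\ge2^{d/2}$, while FedAvg with fine-tuning learns the same task at cost $d^{O(\log d)}$. The proof of (a) also applies to the tangent features of any network at initialization, so lazy training cannot account for Theorem~\ref{thm:deep}.

\textbf{Scope.} The exponents in our bounds are far too large to guide practice. We need many local updates, whereas two suffice in the linear model of \cite{chms}. Theorem~\ref{thm:general} and Proposition~\ref{prop:top} apply to standard architectures and noisy labels. Theorem~\ref{thm:deep} uses the specific network and loss in \eqref{eq:net} and \eqref{eq:loss}, and needs noiseless labels on the sets $S_l$. We do not know whether it holds with a single exit, or at a cost polynomial in $L$.

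\section{Intuitions and Proof Sketch}\label{sec:sketch}

\textbf{One round of FedAvg.} Early in a round, a client's head forgets the averaged head and approaches its own optimum. For the rest of the round, the client's gradient in $\theta$ is close on average to the gradient of $\min_\omega f_i(\theta,\omega)$. The server therefore takes an approximate gradient step on $G$. For a fixed total step $\alpha\tau$, our bound on the error of this approximation decreases with $\tau$.

\textbf{A wide layer has room for a new feature.} Suppose layer $l$ could compute a feature $\phi$ that correlates with the clients' residuals at exit $l$. Add $t\phi$ to one of its $D$ channels, and let each client adjust its weight on that channel. This gains an amount of order $t^2$. The gain is a sum of \emph{squared} correlations, so clients with opposite labels reinforce each other.

The change also disturbs all later layers. Averaged over the channel, this disturbance is $1/D$ times the Laplacian of the later losses. For a bilinear layer, that Laplacian grows only like $\sqrt D$, except on the rare inputs that are clipped. So in a wide network, absence of negative curvature forces every exit to be nearly as good as the previous layer allows.

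\textbf{The role of the learned variance.} The main danger is that the ground-truth features make up only a tiny part of a layer. Later layers, and clients whose tasks are still too hard, can fill it with other features. Reading out $g_l$ would then need large weights. These are squared by the next layer, which leads to a cost doubly exponential in $L$.

Optimizing $b_l$ turns each exit's error into its \emph{logarithm}. The whole objective is then at most $\Delta$, which is only logarithmic in the accuracies $\lambda_l$. The activation penalty satisfies $\pi_l'\le\pi_l$, so the price of adding a bounded feature is also $O(\Delta)$, however the layer is already being used.

\textbf{Inductive argument.} We carry two hypotheses up the network:
\[
\|U_l\|_F^2\le9\Delta/\mu^2\qquad\text{and}\qquad\E_P\|U_lz_l-g_l\|^2\le K^2\lambda_l.
\]
Given them at layer $l-1$, layer $l$ can compute a good approximation of $g_l$. Testing the curvature against this approximation shows that the clients in $S_l$ have small ridge regression loss at exit $l$. Diversity then combines their heads into $U_l$. The norm bound is the same at every layer, so the error grows by only a fixed factor per layer.

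\begin{thebibliography}{99}\small
\bibitem{bfc} Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. \emph{COLT}, 2023.
\bibitem{bach} F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
\bibitem{bai} Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. \emph{ICLR}, 2020.
\bibitem{bao} Y. Bao, M. Crawshaw and M. Liu. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. \emph{ICML}, 2024.
\bibitem{borkar} V. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 1997.
\bibitem{ck} Z. Charles and J. Kone\v{c}n\'y. Convergence and accuracy trade-offs in federated learning and meta-learning. \emph{AISTATS}, 2021.
\bibitem{cr} Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. \emph{ALT}, 2022.
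\bibitem{fedrep} L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.
\bibitem{chms} L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. \emph{NeurIPS}, 2022. arXiv:2205.13692.
\bibitem{relu} L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887, 2023.
\bibitem{daniely} A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem{ge} R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{hv} B. Haeffele and R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{huang} W. Huang, Y. Shi, Z. Cai and T. Suzuki. Understanding convergence and generalization in federated learning through feature learning theory. \emph{ICLR}, 2024.
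\bibitem{jiang} Y. Jiang, J. Kone\v{c}n\'y, K. Rush and S. Kannan. Improving federated learning personalization via model agnostic meta learning. arXiv:1909.12488, 2019.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem{kendall} A. Kendall, Y. Gal and R. Cipolla. Multi-task learning using uncertainty to weigh losses for scene geometry and semantics. \emph{CVPR}, 2018.
\bibitem{dsn} C.-Y. Lee, S. Xie, P. Gallagher, Z. Zhang and Z. Tu. Deeply-supervised nets. \emph{AISTATS}, 2015.
\bibitem{marion} P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. \emph{NeurIPS}, 2023.
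\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{nichol} A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
\bibitem{ren} Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem{saunshi} N. Saunshi, Y. Zhang, M. Khodak and S. Arora. A sample complexity separation between non-convex and convex meta-learning. \emph{ICML}, 2020.
\bibitem{recon} K. Singhal et al. Federated reconstruction: Partially local federated learning. \emph{NeurIPS}, 2021.
\bibitem{stadler} N. St\"adler, P. B\"uhlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. \emph{TEST}, 2010.
\bibitem{wang} Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683, 2025.
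\bibitem{yuksel} O. K. Y\"uksel, E. Boursier and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. \emph{ICLR}, 2024.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:rw}

\textbf{Techniques.} The proof of Theorem~\ref{thm:general} combines two-timescale stochastic approximation \cite{borkar,marion} with escape from saddle points by perturbation \cite{ge,jin}. Using a spare unit to turn a second-order condition into a global one is standard in matrix factorization \cite{bach,hv}, and Proposition~\ref{prop:top} adapts that argument. Random directions that expose negative curvature in wide two-layer networks appear in \cite{bai}. In Lemma~\ref{lem:channel} no unit need be spare, and the layer feeds other trained layers. Proposition~\ref{prop:dsgd} uses the classical orthogonality argument for parities \cite{kearns}, together with the observation of \cite{chms} that a single local update sees only the average task.

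\textbf{Architecture and hierarchies.} Exits at every layer come from deeply supervised networks \cite{dsn}. Weighting tasks by learned variances was proposed in \cite{kendall}, and the convex parameterization $(b,w)$ is that of \cite{stadler}. Other deep learnability results treat specific models, namely random hierarchy grammars \cite{ren} and compositions of permutations learned from a mixture of easy and hard tasks \cite{wang}.

\section{Proofs of the Main Results}\label{app:proof}

\subsection{Proof of Theorem \ref{thm:general}}

We use the following explicit values, which are not optimized:
\[
\nu=N^{-15},\quad\eta=\nu^3,\quad\tau\ge N^{124},\quad\alpha=\eta/\tau,\quad\beta=\tau^{-1/2},\quad\sigma=\nu\sqrt\eta,\quad T=\lfloor N^{74}/2\rfloor.
\]
Let $\omega_i^*(\theta)$ minimize $f_i(\theta,\cdot)$, and let $H=8\Lambda^7$. Let $\mathcal F_t$ be the history before round $t$.

\begin{lemma}\label{lem:smooth}
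In the interior of $\Theta$ we have $\nabla G(\theta)=\frac1M\sum_i\nabla_\theta f_i(\theta,\omega_i^*(\theta))$, and the first three derivatives of $G$ have norm at most $H$.
\end{lemma}

\begin{proof}
Apply the implicit function theorem to $\nabla_\omega f_i=0$. It shows that $\omega_i^*$ is $C^2$, with a Jacobian $\mathsf J_i$ of norm at most $\Lambda^2$. The gradient formula follows. For a direction $u$, let $\bar u=(u,\mathsf J_iu)$, so that $\|\bar u\|\le2\Lambda^2\|u\|$ and $\nabla^2f_i[\bar u,(0,\cdot)]=0$. By this identity, the second and third derivatives of $\min_\omega f_i$ along $u$ are $\nabla^2f_i[\bar u,\bar u]$ and $\nabla^3f_i[\bar u,\bar u,\bar u]$.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Suppose $G(\theta_t)\le\Delta$ and $\omega_t\in\Omega$. Then $\omega_{t+1}\in\Omega$ and $\theta_{t+1}=\theta_t-\eta\hat\nabla_t+\sigma\xi_t$, where
\[
\|\hat\nabla_t\|\le\Lambda,\qquad\big\|\E[\hat\nabla_t\mid\mathcal F_t]-\nabla G(\theta_t)\big\|\le2\Lambda^4(\eta+\tau^{-1/4})\le\nu^2.
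\]
\end{lemma}

\begin{proof}
By induction on $s$, the local heads stay in $\Omega$ and $\|\theta_{t,i,s}-\theta_t\|\le\eta\Lambda<1$. Since $\Omega$ is convex, $\omega_{t+1}\in\Omega$. The vector $\hat\nabla_t$ is the average of the $m\tau$ stochastic gradients in $\theta$, so $\|\hat\nabla_t\|\le\Lambda$.

Condition on $\mathcal F_t$, fix a client $i$, and let $d_s=\omega_{t,i,s}-\omega_i^*(\theta_t)$. Strong convexity at $\theta_t$ and smoothness in $\theta$ give
\[
\ip{\nabla_\omega f_i(\theta_{t,i,s},\omega_{t,i,s})}{d_s}\ge\frac{\|d_s\|^2}\Lambda-\Lambda^2\eta\|d_s\|\ge\frac{\|d_s\|^2}{2\Lambda}-\frac{\Lambda^5\eta^2}2.
\]
Hence $\E\|d_{s+1}\|^2\le(1-\beta/\Lambda)\E\|d_s\|^2+\beta\Lambda^5\eta^2+\beta^2\Lambda^2$. Summing over $s$ and using $\|d_0\|\le\Lambda$ yields
\[
\frac1\tau\sum_{s<\tau}\E\|d_s\|^2\le\frac{\Lambda^3}{\beta\tau}+\Lambda^6\eta^2+\beta\Lambda^3=2\Lambda^3\tau^{-1/2}+\Lambda^6\eta^2.
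\]
The conditional mean of the gradient at step $s$ differs from $\nabla_\theta f_i(\theta_t,\omega_i^*(\theta_t))$ by at most $\Lambda(\eta\Lambda+\|d_s\|)$. Average this over $s$ and over the uniform choice of $i$, and apply Lemma~\ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $t_*$ be the first round with $G(\theta_t)>\Delta$. For $t<t_*$, Lemma~\ref{lem:round} applies and $\|\theta_{t+1}-\theta_t\|\le\eta\Lambda+\sigma\sqrt p<1$. Define $\zeta_t=\hat\nabla_t-\E[\hat\nabla_t\mid\mathcal F_t]$ and $Q_t=\|\nabla G(\theta_t)\|^2$ for $t<t_*$, and set both to zero afterwards.

\emph{Step 1: gradients are small.} For $t<t_*$, smoothness gives
\begin{align*}
\E[G(\theta_{t+1})\mid\mathcal F_t]&\le G(\theta_t)-\tfrac\eta2Q_t+\tfrac\eta2\big(\nu^4+H\Lambda^2\eta+Hp\nu^2\big)\\
&\le G(\theta_t)-\tfrac\eta2Q_t+\eta N\nu^2.
\end{align*}
Sum up to time $\min(2T,t_*)$. Since $2T\eta N\nu^2\le1$ and $G\ge0$, we obtain
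\begin{equation}\label{eq:descent}
\Prob(t_*\le2T)\le\frac{G(\theta_0)+1}\Delta\le\frac\delta{40},\qquad
\frac1T\sum_{t<2T}\E Q_t\le\frac{2(G(\theta_0)+1)}{\eta T}\le N^2\nu^2.
\end{equation}

\emph{Step 2: the iterates rarely move far.} Let $n=\lceil N^2/\eta\rceil$, so that $n\le T$ and $\eta n\le2N^2$. Let
\[
X_t=\max_{j\le n}\|\theta_{\min(t+j,t_*)}-\theta_{\min(t,t_*)}\|.
\]
Split each increment into its gradient, bias and martingale parts. The Cauchy--Schwarz and Doob inequalities give
\[
\E X_t^2\le3\Big(\eta^2n\sum_{j<n}\E Q_{t+j}+(\eta n)^2\nu^4+4n(\eta^2\Lambda^2+\sigma^2p)\Big).
\]
By \eqref{eq:descent}, the average of the right side over $t<T$ is at most $N^7\nu^2$. Define the event $\mathcal E_t=\{t_*>t+n,\ X_t\le N^5\nu\}$. For a uniformly random $t<T$, Markov's inequality gives
\begin{equation}\label{eq:stay}
\Prob(\mathcal E_t^c)\le\delta/40+N^{-3}.
\end{equation}

\emph{Step 3: at a saddle, they do move far.} Condition on $\mathcal F_t$. Suppose that $t<t_*$ and that $\nabla^2G(\theta_t)$ has a unit eigenvector $v$ with eigenvalue $-\gamma'<-\gamma$. We show that $\mathcal E_t^c$ has conditional probability at least $1/16$.

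Let $a=1+\eta\gamma'$ and $u_j=\ip v{\theta_{t+j}-\theta_t}$. Since $1/N\le\gamma'\le H$, we have $a^n\ge e^{N/2}$ and $a^2-1\le3\eta H$. On $\mathcal E_t$, expanding $\nabla G$ around $\theta_t$ gives, for $j<n$,
\[
u_{j+1}=au_j-\eta\ip v{\nabla G(\theta_t)}+\sigma\ip v{\xi_{t+j}}-\eta\ip v{\zeta_{t+j}}+\eta\varepsilon_j,
\]
where $|\varepsilon_j|\le\nu^2+\frac H2N^{10}\nu^2\le N^{11}\nu^2$. Define
\[
Y=\sigma\sum_{j<n}a^{-j-1}\ip v{\xi_{t+j}},\qquad Y'=\eta\sum_{j<n}a^{-j-1}\ip v{\zeta_{t+j}}.
\]
Unroll the recursion and divide by $a^n$. For an $\mathcal F_t$-measurable number $c$, we find that on $\mathcal E_t$,
\begin{equation}\label{eq:small}
|c+Y-Y'|\le a^{-n}N^5\nu+2N^{13}\nu^2\le2\nu/N.
\end{equation}

The variable $Y'$ is a martingale sum with $\E Y'^2\le n\eta^2\Lambda^2\le2N^2\Lambda^2\nu^3$. Hence $\Prob(|Y'|>\nu/N)\le1/32$. The variable $Y$ is a weighted sum of independent signs, so $\E Y^4\le3(\E Y^2)^2$, and
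\[
\E Y^2=\sigma^2\,\frac{1-a^{-2n}}{a^2-1}\ge\frac{\nu^2}{6H}\ge\frac{\nu^2}N.
\]
The Paley--Zygmund inequality gives $\Prob(Y^2\ge\frac14\E Y^2)\ge3/16$. As $Y$ is symmetric, with probability at least $3/32$ we have $|c+Y|\ge\nu/(2\sqrt N)>3\nu/N$. So \eqref{eq:small}, and with it $\mathcal E_t$, fails with probability at least $3/32-1/32=1/16$.

\emph{Conclusion.} Let $t<T$ be uniform. By \eqref{eq:descent}, $t\ge t_*$ has probability at most $\delta/40$, and $Q_t>\gamma^2$ has probability at most $N^{-3}$. By Step 3 and \eqref{eq:stay}, the probability that $t<t_*$ and the Hessian condition fails is at most $16(\delta/40+N^{-3})$. These three bounds sum to less than $\delta$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:deep} and \ref{thm:landscape}}

For large $C_0$, the choices \eqref{eq:params} give
\begin{equation}\label{eq:sizes}
20\le R^2\le\Delta\le K,\qquad B\le K^{1/3}/C_0,\qquad\Gamma/\mu^2\le K^{2/3}/C_0^2.
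\end{equation}
In Lemmas~\ref{lem:reg}--\ref{lem:channel}, the exponents in $K^{O(L)}$ do not depend on $C_0$, $D$ or $d$.

\textbf{The optimal heads.} For client $i$ and layer $l$, define the ridge loss
\[
e_{i,l}=\min_u\ \E_i(y-\ip u{h_l})^2+\lambda_l\|u\|^2\in[0,1],\qquad c_{i,l}=e_{i,l}+\lambda_l.
\]
Let $u_{i,l}$ be the minimizer and $r_{i,l}=y-\ip{u_{i,l}}{h_l}$ its residual. The normal equation $\E_i[r_{i,l}h_l]=\lambda_lu_{i,l}$ gives
\begin{equation}\label{eq:ridge}
e_{i,l}=\E_ir_{i,l}^2+\lambda_l\|u_{i,l}\|^2=\E_i[r_{i,l}\,y].
\end{equation}
Substitute $w_l=b_lu$ in \eqref{eq:loss} and minimize over $u$. The head terms of exit $l$ become $\frac12b_l^2c_{i,l}-\log b_l$. So the optimal exit of client $i$ satisfies
\begin{equation}\label{eq:head}
b_l=c_{i,l}^{-1/2}\ge1/\sqrt2,\qquad w_l=b_lu_{i,l},\qquad\|\omega_l\|^2\le1/\lambda_l,
\end{equation}
and
\begin{equation}\label{eq:Gform}
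G(\theta)=\sum_{l=1}^L\Big[\frac1{2M}\sum_{i=1}^M\log\frac{c_{i,l}}{\lambda_l}+\frac\rho2\|V_l\|_F^2+\E_P\,\pi_l(\|h_l\|^2)\Big].
\end{equation}
Every term is nonnegative. We also have $0\le\pi_l'\le\min(\pi_l,1/\lambda_l)$, and $\pi_l(t)\ge1/(2\lambda_l)$ for $t\ge R^2$. Therefore $G(\theta)\le\Delta$ implies
\begin{equation}\label{eq:budget}
\|\theta\|\le\sqrt2K^{7/2},\qquad\E_P\,\pi_l'(\|h_l\|^2)\le\Delta,\qquad P(\|h_l\|>R)\le2\Delta\lambda_l.
\end{equation}

\textbf{Bounds for one layer.} Let $\Theta=\{\|\theta\|\le2K^{7/2}\}$ and $\psi(h)=(1,x,\clip(h))^{\otimes2}$. The first three derivatives of $\clip$ are bounded by an absolute constant. The constant does not depend on $D$, because a derivative at $h$ in three directions involves only the span of four vectors. Thus $\|\psi\|\le2+4R^2\le6K$, and the first three derivatives of $\psi$ are $O(K)$. For $\theta$ in a neighborhood of $\Theta$ and all $h$, it follows that
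\begin{equation}\label{eq:layer}
(V_l,h)\mapsto V_l\psi(h)\text{ and its first three derivatives have norm at most }K^5.
\end{equation}
In particular, $\|h_l\|\le K^5$. By the chain rule and induction, a composition of at most $L$ of the maps $(\theta,h)\mapsto(\theta,V_l\psi(h))$ has $j$-th derivative of norm at most $(10K^5)^{jL}$, for $1\le j\le3$.

\begin{lemma}\label{lem:reg}
Assumption~\ref{as:reg} holds with $\Lambda=K^{O(L)}$. The initialization of Theorem~\ref{thm:deep} satisfies $40(G(\theta_0)+1)/\delta\le\Delta$.
\end{lemma}

\begin{proof}
Let $Z=K^{11}/\lambda_1$ and
\[
\Omega=\big\{\omega:\ \|\omega_l\|^2\le4/\lambda_l\text{ and }b_l\ge1/(2Z)\text{ for all }l\big\}.
\]
Part (i) follows from the composition bound above, because $\|\omega_l\|$, $1/b_l$, $\|h_l\|$ and the first three derivatives of $\pi_l$ are all at most $K^{O(L)}$. Part (iii) follows from \eqref{eq:Gform} and \eqref{eq:budget}. The loss is $\lambda_1$-strongly convex in $\omega$, and the minimizers lie in $\Omega$ by \eqref{eq:head}.

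It remains to show that a step of size $\beta\le1/(6Z^2)$ preserves $\Omega$. On $\Theta\times\Omega$, the quadratic terms have gradient in $\omega_l$ of norm at most $Z$. Hence $\|\nabla_{\omega_l}f\|\le3Z$. If $b_l\le1/Z$, then $\partial f/\partial b_l\le Z-1/b_l\le0$, so $b_l$ does not decrease. Otherwise it decreases by at most $\beta Z\le1/(2Z)$. If $\|\omega_l\|^2\ge2/\lambda_l$, then $\ip{\omega_l}{\nabla_{\omega_l}f}\ge\lambda_l\|\omega_l\|^2-1\ge1$, so $\|\omega_l\|^2$ changes by at most $-2\beta+9\beta^2Z^2\le0$. Otherwise the new norm is at most $\sqrt{2/\lambda_l}+\frac12\le2/\sqrt{\lambda_l}$.

At initialization, induction on $l$ gives $\|h_l\|\le1$. Hence $\pi_l(\|h_l\|^2)\le\lambda_l^{-1}e^{1-R^2}\le3$. Also $\log(c_{i,l}/\lambda_l)\le R^2+1$. So \eqref{eq:Gform} gives $G(\theta_0)+1\le L(R^2/2+4)+1\le LR^2$.
\end{proof}

The next lemma controls the effect of one layer on all later ones.

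\begin{lemma}[Average curvature of later layers]\label{lem:lap}
Fix $l<L$, a sample, $\theta\in\Theta$, and a head with $\|\omega_j\|^2\le1/\lambda_j$ for all $j$. Let $\Psi(h)$ be the sum of the terms of \eqref{eq:loss} with index greater than $l$, when $h_l$ is replaced by $h$. Then
\[
\frac1D\,|\tr\nabla^2\Psi(h)|\le\frac{K^{O(L)}}{\sqrt D}+\frac{8K^{10}}{\lambda_{l+1}}\mathbf 1\{\|h\|>R\}.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Phi\circ F$, where $F(h)=V_{l+1}\psi(h)$ and $\Phi$ is the same sum viewed as a function of $h_{l+1}$. Let $\mathsf J$ be the Jacobian of $F$. Then
\[
\tr\nabla^2\Psi=\tr(\mathsf J^\top\nabla^2\Phi\,\mathsf J)+\Big\langle\nabla\Phi,\sum_{a=1}^D\partial_a^2F\Big\rangle.
\]
We have $\|\mathsf J\|_F\le\|V_{l+1}\|_F\cdot O(K)\le K^5$ and $\|\nabla^2\Phi\|\le K^{O(L)}$. So the first term is at most $K^{O(L)}$ in absolute value.

The gradient of the $j$-th term of \eqref{eq:loss} with respect to $h_j$ has norm at most
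\[
|b_jy-\ip{w_j}{h_j}|\,\|w_j\|+2\|h_j\|/\lambda_j\le4K^5/\lambda_j.
\]
Each layer is $K^5$-Lipschitz, and $\lambda_{j+1}=K^{20}\lambda_j$. Hence
\[
\|\nabla\Phi\|\le\sum_{j>l}4K^{5(j-l)}/\lambda_j\le8K^5/\lambda_{l+1}.
\]
By \eqref{eq:layer}, we always have $\|\sum_a\partial_a^2F\|\le K^5D$. If $\|h\|\le R$, then $\clip$ agrees with the identity to second order at $h$, so $\partial_a^2\psi=2(0,0,\be_a)^{\otimes2}$. These $D$ vectors are orthogonal. In this case, therefore, $\|\sum_a\partial_a^2F\|\le2\|V_{l+1}\|\sqrt D\le K^5\sqrt D$.
\end{proof}

\begin{lemma}[No useful feature is left out]\label{lem:channel}
Suppose $G(\theta)\le\Delta$ and $\nabla^2G(\theta)\succeq-\rho I$. For any $l\in[L]$ and any vector $v$, the feature $\phi(x)=\ip v{(1,x,z_{l-1})^{\otimes2}}$ satisfies
\begin{equation}\label{eq:key}
\frac1M\sum_{i=1}^M\frac{(\E_i[r_{i,l}\,\phi])^2}{\lambda_l\,c_{i,l}}\le2\,\E_P\big[\pi_l'(\|h_l\|^2)\,\phi^2\big]+3\rho\|v\|^2.
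\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, assume $\|v\|=1$, so that $|\phi|\le6K$. Drop the index $l$ from $h_l$, $r_{i,l}$ and $c_{i,l}$. Let $(b_i,w_i)$ be the optimal exit $l$ of client $i$, and set
\[
q_i=b_i\,\E_i[r_i\phi]/\lambda_l.
\]
Since $b_i^2\,\E_ir_i^2\le1$, we have $|q_i|\le6K/\lambda_l$. The left side of \eqref{eq:key} equals $\frac1M\sum_i\lambda_lq_i^2$.

Fix $a\in[D]$. Starting from $\theta$ and the clients' optimal heads, replace $V_l$ by $V_l+t\be_av^\top$, and replace each $w_i$ by $w_i+tq_i\be_a$. Let $F_a(t)$ be the resulting average of the $f_i$. It is at least the value of $G$ at the perturbed $\theta$, with equality at $t=0$. Consequently,
\begin{equation}\label{eq:curv}
F_a''(0)\ge-\rho\qquad\text{for every }a.
\end{equation}
The perturbation changes $h$ to $h+t\phi\be_a$ and leaves earlier layers unchanged. We compute the four contributions to $\frac1D\sum_aF_a''(0)$.

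\emph{Exit $l$.} The quantity $b_iy-\ip{w_i}h$ becomes $b_ir_i-t\ip{\be_a}{q_ih+\phi w_i}-t^2q_i\phi$. Including the weight decay on the head, client $i$ therefore contributes
\[
\E_i\ip{\be_a}{q_ih+\phi w_i}^2-2q_ib_i\E_i[r_i\phi]+\lambda_lq_i^2=\E_i\ip{\be_a}{q_ih+\phi w_i}^2-\lambda_lq_i^2.
\]
The first term averages over $a$ to $\frac1D\E_i\|q_ih+\phi w_i\|^2\le K^{O(L)}/D$.

\emph{Penalty $l$.} The second derivative of $\pi_l(\|h+t\phi\be_a\|^2)$ at zero is $(2\pi_l'+4\pi_l''\ip{\be_a}h^2)\phi^2$. Its average is at most $2\E_P[\pi_l'\phi^2]+K^{O(L)}/D$.

\emph{Weight decay on $V_l$.} This contributes $\rho$.

\emph{Later layers.} These are present only if $l<L$. They contribute $\frac1M\sum_i\E_i[\phi^2\tr\nabla^2\Psi(h)]/D$, where $\Psi$ uses the optimal head of client $i$. By Lemma~\ref{lem:lap} and \eqref{eq:budget}, this is at most
\[
\frac{K^{O(L)}}{\sqrt D}+36K^2\cdot\frac{8K^{10}}{\lambda_{l+1}}\cdot2\Delta\lambda_l\le\frac{K^{O(L)}}{\sqrt D}+576K^{-7}.
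\]

Since $D\ge K^{C_0L}$ and $C_0$ is large, the terms involving $D$ and the term $576K^{-7}$ sum to at most $\rho=K^{-6}$. Averaging \eqref{eq:curv} over $a$ now gives
\[
-\rho\le-\frac1M\sum_i\lambda_lq_i^2+2\E_P[\pi_l'\phi^2]+2\rho,
\]
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
We prove by induction on $l$ that there is a matrix $U_l$ with
\begin{equation}\label{eq:ind}
\|U_l\|_F^2\le9\Delta/\mu^2,\qquad\E_P\|U_lz_l-g_l\|^2\le K^2\lambda_l.
\end{equation}
This suffices, because $K^2\lambda_l\le K^{-18}\le\epsilon$. By \eqref{eq:sizes}, the first bound implies $\|U_l\|\le K$. Set $U_0=0$, so that $U_0z_0=g_0$.

\emph{Step 1: layer $l$ can approximate $g_l$.} Let $E=\operatorname{diag}(1,I_d,U_{l-1})$ and $\tilde V=A_l(E\otimes E)$, and define
\[
\tilde g=\tilde V(1,x,z_{l-1})^{\otimes2}=A_l(1,x,U_{l-1}z_{l-1})^{\otimes2}.
\]
Then $\|\tilde V\|_F\le BK^2\le K^3$, so $\rho\|\tilde V\|_F^2\le1$. The inequality $\|u^{\otimes2}-u'^{\otimes2}\|\le(\|u\|+\|u'\|)\|u-u'\|$ and the bound $\|z_{l-1}\|\le2R$ give
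\[
\|\tilde g-g_l\|\le B(4+2KR)\,\|U_{l-1}z_{l-1}-g_{l-1}\|\le K^2\|U_{l-1}z_{l-1}-g_{l-1}\|.
\]
For $l=1$ the right side is zero. For $l>1$ its mean square is at most $K^6\lambda_{l-1}$. In both cases,
\begin{equation}\label{eq:approx}
\E_P\|\tilde g-g_l\|^2\le\lambda_l.
\end{equation}

\emph{Step 2: the clients in $S_l$ fit their labels.} Use $\|\tilde g\|^2\le2+2\|\tilde g-g_l\|^2$ and $\pi_l'\le1/\lambda_l$. With \eqref{eq:budget} and \eqref{eq:approx}, these give $\E_P[\pi_l'\|\tilde g\|^2]\le2\Delta+2$. Apply Lemma~\ref{lem:channel} to each row of $\tilde V$ and sum:
\begin{equation}\label{eq:corr}
\frac1M\sum_{i=1}^M\frac{\|\E_i[r_{i,l}\,\tilde g]\|^2}{c_{i,l}}\le(4\Delta+7)\lambda_l.
\end{equation}
For $i\in S_l$, identity \eqref{eq:ridge} and the Cauchy--Schwarz inequality give
\[
e_{i,l}=\ip{a_{i,l}}{\E_i[r_{i,l}\,g_l]}\le\|\E_i[r_{i,l}\,\tilde g]\|+\big(c_{i,l}\,\E_i\|\tilde g-g_l\|^2\big)^{1/2}.
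\]
Since $(e_{i,l}-\lambda_l)c_{i,l}\le e_{i,l}^2$, it follows that
\[
e_{i,l}\le\lambda_l+\frac{2\|\E_i[r_{i,l}\,\tilde g]\|^2}{c_{i,l}}+2\,\E_i\|\tilde g-g_l\|^2.
\]
Sum over $i\in S_l$, and use \eqref{eq:approx}, \eqref{eq:corr} and $P=\frac1M\sum_iP_i$. We obtain
\begin{equation}\label{eq:fit}
\frac1M\sum_{i\in S_l}\big(\E_ir_{i,l}^2+\lambda_l\|u_{i,l}\|^2\big)=\frac1M\sum_{i\in S_l}e_{i,l}\le(8\Delta+17)\lambda_l\le9\Delta\lambda_l.
\end{equation}

\emph{Step 3: diversity recovers $g_l$.} Let $\mathsf A$ and $\mathsf U$ be the matrices with rows $a_{i,l}^\top$ and $u_{i,l}^\top$, for $i\in S_l$. By Assumption~\ref{as:div}, the pseudoinverse of $\mathsf A$ satisfies $\mathsf A^\dagger\mathsf A=I$ and $\|\mathsf A^\dagger\|^2\le1/(M\mu^2)$. Define $U_l=\mathsf A^\dagger\mathsf U$. Then \eqref{eq:fit} gives $\|U_l\|_F^2\le9\Delta/\mu^2$. Moreover, $U_lh_l-g_l=\mathsf A^\dagger(\mathsf Uh_l-\mathsf Ag_l)$, and $P\le\Gamma P_i$ for $i\in S_l$. So
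\[
\E_P\|U_lh_l-g_l\|^2\le\frac\Gamma{M\mu^2}\sum_{i\in S_l}\E_ir_{i,l}^2\le\frac{9\Gamma\Delta\lambda_l}{\mu^2}.
\]
Finally, $z_l=\chi h_l$, where $\chi\in[0,1]$ equals $1$ unless $\|h_l\|>R$. Convexity gives
\[
\|U_lz_l-g_l\|^2\le\chi\|U_lh_l-g_l\|^2+(1-\chi)\|g_l\|^2.
\]
By \eqref{eq:budget} and \eqref{eq:sizes}, the expectation is at most $9\Gamma\Delta\lambda_l/\mu^2+2\Delta\lambda_l\le K^2\lambda_l$. This proves \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The network has $p=LD(1+d+D)^2$ representation parameters. By Lemma~\ref{lem:reg}, Theorem~\ref{thm:general} applies with $\gamma=\rho$ and $N=C_0\Lambda^7pK/\rho\le d^2K^{O(L)}$. With probability at least $1-\delta$, its output satisfies the hypotheses of Theorem~\ref{thm:landscape}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ft}}

Let $u^*=U_L^\top a$ and $\varepsilon^*=\ip{u^*}{z_L}-y$. By \eqref{eq:recover}, $\|u^*\|^2\le9\Delta/\mu^2$ and $\E(\varepsilon^*)^2\le\epsilon$. Start from $u_0=0$. On each fresh sample, update $u_{j+1}=u_j-\beta'\varepsilon_jz_L$, where $\varepsilon_j=\ip{u_j}{z_L}-y$ and $\beta'=1/(8R^2)$. Since $\beta'\|z_L\|^2\le1/2$,
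\[
\|u_{j+1}-u^*\|^2-\|u_j-u^*\|^2\le-2\beta'\varepsilon_j(\varepsilon_j-\varepsilon^*)+\tfrac{\beta'}2\varepsilon_j^2\le-\tfrac{\beta'}2\varepsilon_j^2+\beta'(\varepsilon^*)^2.
\]
Sum over $j<n$ and take expectations. By convexity, the averaged iterate has expected squared error at most $2\epsilon+144R^2\Delta/(\mu^2n)$. Finally, $R^2\Delta=O(L^3\log^2K/\delta)$. \qed

\subsection{Proof of Proposition \ref{prop:top}}

Write $\psi=\psi_\vartheta(x)$. Let $W_i$ be the optimal head of client $i$, and let $Z_i=\E_i[\nabla\ell(W_iV\psi,y)\,\psi^\top]$. A bar denotes the average over clients. Since $G(\theta)\le\Delta$, both $\|V\|_F^2$ and $\overline{\|W_i\|_F^2}$ are at most $2\Delta/\lambda$.

Fix a unit vector $v$, and let $q_i=-Z_iv/\lambda$ and $X=\overline{\|Z_iv\|^2}/\lambda$. Perturb $V$ by $t\be_av^\top$ and each $W_i$ by $tq_i\be_a^\top$. As in \eqref{eq:curv}, the average loss has second derivative at least $-\gamma$ at $t=0$. Since $\nabla^2\ell\preceq I$, this gives
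\[
-\gamma\le\overline{\E_i\big\|q_i\ip{\be_a}{V\psi}+W_i\be_a\ip v\psi\big\|^2}-X+\lambda.
\]
The first term on the right averages over $a$ to at most $\frac{4\Delta}{\lambda D}(X/\lambda+1)\le\gamma(X/\lambda+1)$. Hence
\begin{equation}\label{eq:dual}
\overline{\|Z_iv\|^2}/\lambda\le\frac{\lambda+2\gamma}{1-\gamma/\lambda}\le\lambda+6\gamma\qquad\text{for every unit vector }v.
\end{equation}

Let $W_i'$ be the optimal heads for $V'$. Convexity of $\ell$ gives
\[
\E_i\ell(W_i'V'\psi,y)\ge\E_i\ell(W_iV\psi,y)+\ip{Z_i}{W_i'V'}-\ip{Z_i}{W_iV}.
\]
By Young's inequality and \eqref{eq:dual},
\[
\overline{\ip{Z_i}{W_i'V'}}\ge-\tfrac\lambda2\overline{\|W_i'\|_F^2}-\big(\tfrac\lambda2+3\gamma\big)\|V'\|_F^2.
\]
Optimality of $W_i$ gives $Z_iV^\top=-\lambda W_i$, and Lemma~\ref{lem:smooth} gives $\nabla_VG=\overline{W_i^\top Z_i}+\lambda V$. Each identity yields an expression for $\overline{\ip{Z_i}{W_iV}}$. Averaging the two expressions,
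\[
-\overline{\ip{Z_i}{W_iV}}=\tfrac\lambda2\overline{\|W_i\|_F^2}+\tfrac\lambda2\|V\|_F^2-\tfrac12\ip{\nabla_VG}V.
\]
The last three displays give $G(V',\vartheta)+3\gamma\|V'\|_F^2\ge G(V,\vartheta)-\frac\gamma2\|V\|_F$, and $\frac12\|V\|_F\le\sqrt{\Delta/\lambda}$. \qed

\subsection{Proof of Proposition \ref{prop:dsgd}}

When $\tau=1$, the iterates are a function of the algorithm's own randomness and of independent samples from $\frac1M\sum_i\mathcal D_i$. The clients come in pairs with opposite labels. Under the pooled distribution, $y$ is therefore uniform on $\{\pm1/\sqrt k\}$ and independent of $x$, for every $J$. So the output is independent of $J$. Condition on it and on the internal randomness of the fine-tuning procedure. The $\mathcal N$ possible parities are orthonormal in $L^2(P)$.

(a) Let $\Pi$ be the orthogonal projection onto the span of the $D'$ learned features. Bessel's inequality gives $\sum_J\|\Pi\,\mathrm{par}_J\|^2\le D'$. The best head has squared error $1-\|\Pi\,\mathrm{par}_J\|^2$. Averaging over $J$ proves the claim.

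(b) Since the new client's labels are signs, each query has the form $q_0(x)+yq_1(x)$ with $|q_1|\le1$. Let the oracle answer $\E q_0$ whenever this is within tolerance, and the true mean otherwise. Consider the run in which every answer is $\E q_0$. Its queries and its output do not depend on $J$. Such an answer is outside the tolerance only if $|\E[q_1\,\mathrm{par}_J]|>\kappa$. By Bessel's inequality, this happens for at most $1/\kappa^2$ sets $J$ per query. So for all but $n/\kappa^2$ sets $J$, the procedure returns the output of this run. Distinct parities are at distance $\sqrt2$, so that output has squared error below $1/2$ for at most one $J$. \qed

\end{document}
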